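\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\NP}{$\mathcal{NP}$}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\unsat}{\mathrm{unsat}}

\title{Limits of Column Generation and Valid Inequalities for Connected Graph Partitioning with Minimum Size Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected graph with $n$ nodes and edge costs in $[1,\rho]$ is to be partitioned into $k$ connected sets of at least $\alpha\ge2$ nodes, at minimum total cost of the edges inside the sets. The trivial lower bound $n-k$ is shown to be within a factor $3\rho n/k$ of the optimum. For an absolute constant $\kappa>0$, all $2\le k\le\kappa n$ and all $2\le\alpha\le n/k$, the column generation bound of Cordero et al.\ is no better in the worst case. Its integrality gap is $\Theta(\rho n/k)$, even with all valid inequalities on the sizes of the sets. If moreover $k\ge n^\gamma$ for a fixed $\gamma>0$ and $k\alpha\le n/2$, approximation within $\kappa\rho n/k$ is \NP-hard. In that range, unless $\mathcal P=\mathcal{NP}$, the gap also survives every polynomially separable family of valid inequalities in the node and edge variables. In contrast, for fixed $k$ and $\alpha$ and unit costs, an additive error $\varepsilon n^2$ is achievable in polynomial time for every fixed $\varepsilon>0$.
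\end{abstract}

\section{Introduction}

Consider a connected graph $G=(V,E)$ on $n$ nodes, an integer $\rho\ge1$, edge costs $d:E\to[1,\rho]$, and integers $k,\alpha\ge2$. A partition of $V$ is \emph{feasible} if it has $k$ parts, each connected and with at least $\alpha$ nodes. Its \emph{cost} is the total cost of the edges inside the parts, and $\OPT$ denotes the least cost of a feasible partition. Every part contains a spanning tree, so $\OPT\ge n-k$. This will be called the \emph{forest bound}.

The problem was posed by Cordero, Miniguano-Trujillo, Recalde, Torres, and Vaca \cite{Cordero}. They gave two flow formulations, a set partitioning formulation solved by column generation, and several families of valid inequalities. In their experiments the forest bound was the most useful single inequality, and column generation was the best method. No worst-case guarantee was given. This raises the question of how much column generation, or further valid inequalities, can be guaranteed to gain over the forest bound.

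On the Integer Programming side, Ji and Mitchell \cite{Ji} used branch-and-price-and-cut for complete graphs with a minimum part size. Hojny et al.\ \cite{Hojny} and Miyazawa et al.\ \cite{Miyazawa} studied formulations for connected partitions. Concerning the sizes alone, Dyer and Frieze \cite{Dyer} showed that feasibility is \NP-hard, and Casel et al.\ \cite{Casel} approximated the largest feasible $\alpha$ within a factor $3$.

Two earlier works on the cost are closest to this one. Duarte et al.\ \cite{Duarte} showed that, unless $\mathcal P=\mathcal{NP}$, the largest cut with two connected sides has no constant-factor approximation. This is the complementary objective for $k=2$. As they recall, splitting a planar graph into two induced trees is dual to finding a Hamiltonian cycle, so attainment of the forest bound is \NP-hard to decide. Kann et al.\ \cite{Kann} proved hardness within a factor of order $n^{2-\varepsilon}$ for fixed $k\ge3$ when the parts need not be connected. Coloring reductions can be adapted to connected parts by adding universal nodes, so polynomial inapproximability for fixed $k\ge3$ should be regarded as essentially known. These works do not determine the dependence on $k$ or the integrality gap of the present problem.

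In this work the following results are proved, where $\kappa>0$ is an absolute constant and $\gamma>0$ is arbitrary but fixed.
\begin{enumerate}
\item Every feasible instance has $\OPT\le 3\rho n^2/(2k)$. For $\alpha=2$, a partition within this bound is found in polynomial time (Theorem \ref{th:upper}).
\item Let $2\le k\le K\le\kappa n$ and $2\le\alpha\le n/k$. There is a feasible instance on which the set partitioning relaxation, with all the cuts proposed for it in \cite{Cordero}, has value $n-k$. Yet every partition into at most $K$ connected sets, of any sizes, costs at least $\kappa\rho n^2/K$ (Theorem \ref{th:gap}). Taking $K=k$ shows that the worst-case gap is $\Theta(\rho n/k)$.
\item If also $K\ge n^\gamma$ and $k\alpha\le n/2$, instances that are this expensive are \NP-hard to distinguish from those with $\OPT=n-k$ (Theorem \ref{th:hard}). Unless $\mathcal P=\mathcal{NP}$, the gap then survives exact pricing combined with any polynomially separable valid inequalities in the node and edge variables (Theorem \ref{th:cuts}). In particular, for $\alpha=2$ and $n^\gamma\le k\le\kappa n$, the approximation threshold is $\Theta(\rho n/k)$.
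\item For fixed $k$ and $\alpha$ and unit costs, the ratio $1+\varepsilon n$ is achievable for every fixed $\varepsilon>0$ (Theorem \ref{th:fixed}). Thus some growth of $K$ is needed in item 3, unless $\mathcal P=\mathcal{NP}$.
\end{enumerate}
A special case of item 3 is that graphs which split into two induced trees are \NP-hard to distinguish from graphs which need more than $\kappa n$ induced trees. Connectivity is responsible for this. A graph of the first kind is $4$-colorable, so it can be split into $O(n^{2/3})$ independent sets in polynomial time \cite{Wigderson}.

Section \ref{sec:form} describes the relaxation and proves the upper bound. The instances are built in Section \ref{sec:inst} and applied in Section \ref{sec:lower}. Section \ref{sec:fixed} treats fixed $k$, and Section \ref{sec:concl} concludes.

\section{Notation and Formulations}\label{sec:form}

\subsection{The Set Partitioning Relaxation}

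Write $[k]=\{1,\dots,k\}$ and $\beta=n-(k-1)\alpha$. Let $\mathcal F$ be the family of connected node sets, called \emph{columns}, with between $\alpha$ and $\beta$ nodes. Let $d(f)$ be the cost of the edges inside a column $f$. The relaxation $(\mathcal{MR}_3)$ of \cite{Cordero} is
\[
\LP=\min\Big\{\sum_{f\in\mathcal F}d(f)x_f:\quad \sum_{f\ni i}x_f=1\ \ \forall i\in V,\quad \sum_{f\in\mathcal F}x_f=k,\quad x\ge0\Big\}.
\]
Since $d(f)\ge|f|-1$, one has $\LP\ge n-k$.

Two families of cuts are added. A \emph{size inequality} is any linear inequality in the quantities $\theta_\ell=\sum_{|f|=\ell}x_f$ that holds for all feasible partitions of the instance. The cuts called \textsf{CGC} in \cite{Cordero} are of this kind. The \emph{subset inequalities}, also from \cite{Cordero}, are
\begin{equation}\label{eq:subset}
\sum_{f\subseteq S,\ |f|\ge\ell}x_f\le\min\{k-1,\lfloor|S|/\ell\rfloor\}\qquad\forall S\subsetneq V,\ \alpha\le\ell\le\beta.
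\end{equation}
The optimal value after adding both families is denoted by $\LP^+$.

To relate the columns to node and edge variables, labels are introduced. A \emph{fractional partition} is a tuple $(\mu_1,\dots,\mu_k)$ of probability distributions on $\mathcal F$ such that $x=\sum_c\mu_c$ is feasible for $(\mathcal{MR}_3)$. Every feasible $x$ arises in this way, by taking $\mu_c=x/k$. The \emph{image} of a fractional partition is the vector $(y,z)$ given by
\[
y_i^c=\sum_{f\ni i}\mu_c(f),\qquad z_e^c=\sum_{f\supseteq e}\mu_c(f)\qquad(i\in V,\ e\in E,\ c\in[k]).
\]
For a feasible partition with any labeling of its parts, these are the usual binary node and edge variables.

\subsection{A Guarantee for the Forest Bound}

The next proof cuts subtrees off a depth-first search tree, a standard device in balanced partitioning (see, e.g., \cite{Borndorfer}). A preliminary contraction allows both $k$ and $\alpha$ to be respected exactly.

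\begin{theorem}\label{th:upper}
Every feasible instance has a feasible partition of cost at most
\[
\rho\Big(\frac{n^2}{2k}+\alpha n\Big)\le\frac{3\rho n^2}{2k}\le\frac{3\rho n}{k}(n-k).
\]
It can be computed in polynomial time from any feasible partition, and for $\alpha=2$ from the instance alone.
\end{theorem}

\begin{proof}
The displayed inequalities follow from $2\le\alpha\le n/k$. Choose a connected set of exactly $\alpha$ nodes in each part of a feasible partition. For $\alpha=2$, any matching with $k$ edges can be used instead. Contract each of these $k$ sets to a \emph{marked} node of weight $\alpha$, and give the other nodes weight $1$.

Take a depth-first search tree of the contracted graph, rooted at a marked node. Process the other nodes with children before parents. If what remains of the subtree of the current node has weight at least $n/k$, remove it and call it a \emph{cell}. The nodes left at the end form one more cell, which contains the root. Each cell is a subtree of weight at least $\alpha$. The removed cells have total weight less than $n$, so there are at most $k$ cells in all.

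A cell consists of a top node, of weight $w_0\le\alpha$, and subtrees hanging from it, each of weight less than $n/k$. No edge joins two of these subtrees, because every edge joins an ancestor to a descendant. In $G$, the top node spans at most $\alpha w_0$ edges. A hanging subtree of weight $w$ spans at most $wn/(2k)$ edges and sends at most $\alpha w$ edges to the top node. Hence the cells contain at most $n(n/(2k)+\alpha)$ edges of $G$.

While there are fewer than $k$ cells, some cell contains two marked nodes. Split it by deleting a tree edge on the path between them. Both new cells have weight at least $\alpha$, and the cost does not increase.
\end{proof}

The complete graph with all costs $\rho$ has $\OPT\ge\rho(n^2/(2k)-n/2)$. The leading term is therefore exact when $\alpha=o(n/k)$.

\section{Construction of the Instances}\label{sec:inst}

A small example shows the idea. Join two nodes $a,b$ to four nodes $x,\bar x,y,\bar y$. Add nodes $g_1,g_2,h_1,h_2$ with neighborhoods $\{x,\bar y\}$, $\{\bar x,y\}$, $\{x,y\}$, $\{\bar x,\bar y\}$, respectively. All these edges cost $1$. Finally add the edges $x\bar x$, $y\bar y$, $bg_1$, $bg_2$, $ah_1$, $ah_2$, of cost $\rho$, and let $k=\alpha=2$. Weight $1/2$ on each of
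\[
\{a,x,y,g_1,g_2\},\quad\{a,\bar x,\bar y,g_1,g_2\},\quad\{b,x,\bar y,h_1,h_2\},\quad\{b,\bar x,y,h_1,h_2\}
\]
gives $\LP=8$. A bipartition that cuts the six added edges keeps $g_1$ with $g_2$ and $h_1$ with $h_2$. One of these four nodes then has no neighbor on its own side. Hence $\OPT\ge\rho+7$.

In this example the columns containing $a$ enforce $x=y$, and those containing $b$ enforce $x\ne y$. The relaxation only compares their marginals. Below, one side enforces the clauses of a formula and the other enforces the consistency of its variables. Encoding clauses by connectivity and using two hub nodes are familiar ideas \cite{Hof,Duarte}. The additional requirement here is that each extra part should repair only a bounded number of clauses.

\subsection{Blocks}

A \emph{formula} will mean a conjunction of clauses, each with three literals on distinct variables, in which every variable occurs at most $8$ times. Let $\varphi$ be a formula with $m$ clauses, and let $\unsat(\varphi)$ be the least number of clauses falsified by an assignment. Two of the $3m$ literal occurrences form an \emph{opposite pair} if one is the negation of the other. A variable with $t\le8$ occurrences gives at most $t^2/4\le2t$ such pairs. The number $D$ of opposite pairs is thus at most $6m$.

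Let $M\ge1$ and $s,s'\ge35mM$ be integers. The \emph{core} $H$ has the following nodes and edges, all edges being of cost $1$.
\begin{itemize}
\item There are two \emph{hubs} $a$ and $b$, and a node $g_j$ for each clause $j$.
\item Each occurrence $p$, say in clause $j$, has six nodes $w_p^1,w_p^2,w_p^3,w_p^4,\bar v_p,v_p$. The first five are adjacent to both hubs. The node $v_p$ is adjacent to $b$, $w_p^1$, and $g_j$.
\item Each opposite pair $\{p,q\}$ has a node $h_{pq}$, adjacent to $w_p^3$ and $w_q^3$.
\item There are \emph{$a$-fillers} and \emph{$b$-fillers}, each adjacent to both hubs. Their numbers are fixed below.
\end{itemize}
The following pairs of core nodes are called \emph{conflicts}:
\[
\{w_p^1,w_p^2\},\quad\{w_p^2,w_p^3\},\quad\{w_p^3,w_p^4\},\quad\{v_p,\bar v_p\},\quad\{g_j,b\},\quad\{h_{pq},a\}.
\]
There are $\Gamma=13m+D\le19m$ of them. For each conflict $\{u,u'\}$, add two sets $X,X'$ of $M$ new nodes each. Join $u$ to all of $X$ and $u'$ to all of $X'$ by edges of cost $1$. Join all of $X$ to all of $X'$ by edges of cost $\rho$. The set $X\cup X'$ is the \emph{interior} of the conflict, and the resulting graph is the \emph{block}.

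The numbers of $a$-fillers and $b$-fillers are $s-(1+10m+\Gamma M)$ and $s'-(1+9m+D+\Gamma M)$. Both are nonnegative, and the block has $s+s'$ nodes.

\begin{lemma}\label{lem:feas}
The block can be partitioned in polynomial time into two connected sets of sizes $s$ and $s'$.
\end{lemma}

\begin{proof}
The hubs and their common neighbors in $H$ form a $2$-connected graph. The nodes $v_p$, $g_j$, $h_{pq}$ can be added in this order, each with two neighbors already present. An interior is added as one path from $u$ to $u'$, followed by nodes with two neighbors present. So the block is $2$-connected. An $st$-numbering \cite{Even} orders its nodes so that every prefix and every suffix is connected.
\end{proof}

Give each occurrence $p$ a \emph{state} $\sigma_p\in\{0,1,*\}$, to be read as false, true, or true and selected by its clause. The state divides the six nodes of $p$ into two triples:
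\[
\begin{array}{c|c|c}
\sigma_p&A_p&B_p\\\hline
0&w_p^2,\ w_p^4,\ v_p&w_p^1,\ w_p^3,\ \bar v_p\\
1&w_p^1,\ w_p^3,\ \bar v_p&w_p^2,\ w_p^4,\ v_p\\
{*}&w_p^1,\ w_p^3,\ v_p&w_p^2,\ w_p^4,\ \bar v_p
\end{array}
\]
Let $A(\sigma)$ contain $a$, the $a$-fillers, all $g_j$, and all triples $A_p$. Let $B(\sigma)$ contain $b$, the $b$-fillers, all $h_{pq}$, and all triples $B_p$. Every conflict $\{u,u'\}$ has one member on each side. Put its set $X$ on the side of $u$ and its set $X'$ on the side of $u'$. Then $A(\sigma)$ and $B(\sigma)$ partition the block and have sizes $s$ and $s'$. Neither contains an edge between $X$ and $X'$.

Call $\sigma$ \emph{$a$-admissible} if every clause has exactly one occurrence in state $*$. Call it \emph{$b$-admissible} if every opposite pair has exactly one member in state $0$.

\begin{lemma}\label{lem:tree}
If $\sigma$ is $a$-admissible, then $A(\sigma)$ induces a tree. If $\sigma$ is $b$-admissible, then $B(\sigma)$ induces a tree. All edges of these trees cost $1$.
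\end{lemma}

\begin{proof}
Each interior node has exactly one neighbor on its side, and that neighbor is a core node. So only the core has to be examined.

In $A(\sigma)$, the hub $a$ forms a star with the fillers and the nodes of types $w$ and $\bar v$. Each $g_j$ hangs from this star by the path $w_p^1v_pg_j$, where $p$ is its occurrence in state $*$. Any other node $v_p$ of $A(\sigma)$ has state $0$, so $w_p^1$ is absent and $v_p$ is a leaf at $g_j$.

In $B(\sigma)$, the hub $b$ forms a star with the fillers and the nodes of types $w$, $\bar v$, and $v$. This star is induced because no triple $B_p$ contains both $v_p$ and $w_p^1$. Exactly one of $w_p^3,w_q^3$ is present for each opposite pair, so $h_{pq}$ is a leaf.
\end{proof}

The next lemma bounds the cost of partitions with any number of parts.

\begin{lemma}\label{lem:sound}
Every partition of the block into $t$ connected sets costs at least
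\[
\rho M^2\big(\unsat(\varphi)/10-t\big).
\]
\end{lemma}

\begin{proof}
Call a conflict \emph{violated} if its two members lie in the same part, and let $\nu$ be the number of violated conflicts. Let $t_0$ be the number of parts without a core node. Each of these lies within a single interior.

Suppose that $\{u,u'\}$ is violated and its interior contains no entire part. Every part meeting that interior must then contain $u$ or $u'$, so the whole interior lies in one part. The cost is therefore at least $\rho M^2(\nu-t_0)$. With $N=t-t_0+\nu$, it remains to prove that $\unsat(\varphi)\le10N$.

For each part $P$, call the components of $H[P\cap V(H)]$ \emph{pieces}. A path in $P$ between core nodes can cross an interior only if the conflict is violated within $P$. Adding one edge for each violated conflict thus reconnects the pieces of every part. Hence there are at most $N$ pieces.

Say that $g_j$ and the nodes of the occurrences in clause $j$ \emph{belong} to $j$, and that $h_{pq}$ belongs to the clauses of both $p$ and $q$. A component of $H-\{a,b\}$ is of one of three kinds:
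\begin{itemize}
\item a single node;
\item a node $g_j$ together with $v_p$ and $w_p^1$ for its three occurrences $p$;
\item a set of nodes $w_p^3$ and $h_{pq}$, all associated with one variable.
\end{itemize}
In each case its nodes belong to at most $8$ clauses altogether. Call a clause \emph{spoiled} if one of its nodes lies in a piece without a hub or is a member of a violated conflict. At most $8N+2\nu\le10N$ clauses are spoiled.

Let $P_a$ and $P_b$ be the parts containing the hubs, and let $j$ be an unspoiled clause. Since $\{g_j,b\}$ is not violated, the piece of $g_j$ contains $a$ and not $b$, and $P_a\ne P_b$. A path from $g_j$ to $a$ in this piece passes through $w_p^1$ for some occurrence $p$ of $j$. Choose such a $p$, so that $w_p^1\in P_a$. The nodes $w_p^2$ and $w_p^3$ lie in $P_a\cup P_b$, and their conflicts are not violated. It follows that $w_p^2\in P_b$ and $w_p^3\in P_a$.

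Suppose that two chosen occurrences $p,q$ are opposite. The node $h_{pq}$ belongs to an unspoiled clause, so its piece contains a hub. That piece must then contain $w_p^3$ or $w_q^3$. Thus $h_{pq}\in P_a$ and $\{h_{pq},a\}$ is violated, a contradiction. The chosen literals can therefore all be made true, which satisfies every unspoiled clause.
\end{proof}

\subsection{Chains of Blocks}

Let $1\le r\le k/2$, and let $s_1,\dots,s_k\ge\alpha$ be integers with sum $n$ such that $s_c\ge35mM$ for $c\le2r$. For each $i\in[r]$, take a block for $\varphi$ with $(s,s')=(s_{2i-1},s_{2i})$. For each $c>2r$, take a path with $s_c$ nodes and unit costs. List these \emph{units} with the blocks first, and join consecutive units by one edge of cost $1$. The resulting instance, with parameters $k$ and $\alpha$, is called a \emph{chain}. By Lemma \ref{lem:feas}, it has a feasible partition with sizes $s_1,\dots,s_k$.

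Let $\Lambda$ be the polytope of all vectors $\pi$ that give each occurrence $p$ a probability distribution $\pi_p$ on $\{0,1,*\}$ and satisfy
\[
\sum_{p\text{ in clause }j}\pi_p(*)=1\quad\text{for all }j,\qquad\qquad \pi_p(0)+\pi_q(0)=1\quad\text{for all opposite pairs }\{p,q\}.
\]
This polytope is never empty, since one may take $(\pi_p(0),\pi_p(1),\pi_p(*))=(\frac12,\frac16,\frac13)$ for all $p$.

\begin{lemma}\label{lem:frac}
For every chain there is an affine map $L$, computable in polynomial time, with the following properties.
\begin{enumerate}
\item[(i)] For each $\pi\in\Lambda$, the vector $L(\pi)$ is the image of a fractional partition of cost $n-k$ that satisfies all size and subset inequalities. In particular, $\LP^+=n-k$.
\item[(ii)] If $\varphi$ is satisfiable, then for some $\pi\in\Lambda$ the vector $L(\pi)$ is the image of a feasible partition of cost $n-k$.
\end{enumerate}
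\end{lemma}

\begin{proof}
Given $\pi\in\Lambda$, two random state vectors with marginals $\pi_p$ are defined.

For $\sigma$, select one occurrence in each clause, choosing $p$ with probability $\pi_p(*)$, and give it state $*$. Draw the state of each other occurrence $p$ from $\pi_p$ conditioned on $\{0,1\}$. This vector is $a$-admissible.

For $\tau$, consider a variable that occurs with both signs. Its positive occurrences share one value $\lambda$ of $\pi_p(0)$, and its negative occurrences have the value $1-\lambda$. With probability $\lambda$ give state $0$ to all positive occurrences, and otherwise to all negative ones. Draw the states of its other occurrences from $\pi_p$ conditioned on $\{1,*\}$. For a variable with only one sign, draw the states directly from $\pi_p$. This vector is $b$-admissible.

Let $\mu_{2i-1}$ and $\mu_{2i}$ be the distributions of $A(\sigma)$ and $B(\tau)$ in block $i$. For $c>2r$, let $\mu_c$ be concentrated on the corresponding path. By Lemma \ref{lem:tree}, the columns of $\mu_c$ are unit-cost trees with $s_c$ nodes, so the total cost is $n-k$.

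Whether a given node or edge of a block lies in $A(\sigma)$ depends on the state of at most one occurrence, and the same holds for $B(\tau)$. The image is therefore an explicit affine function $L(\pi)$. For the same reason, every node $u$ of a block satisfies
\[
\Pr[u\in A(\sigma)]+\Pr[u\in B(\tau)]=\Pr[u\in A(\sigma)]+\Pr[u\in B(\sigma)]=1.
\]
So $(\mu_1,\dots,\mu_k)$ is a fractional partition.

Its values $\theta_\ell$ are those of the feasible partition with sizes $s_1,\dots,s_k$, so every size inequality holds. In \eqref{eq:subset}, the bound $k-1$ holds because the columns containing a fixed node outside $S$ have weight $1$. For the other bound, it suffices to show that each unit $U$ contributes at most $\lfloor|U\cap S|/\ell\rfloor$. If $U\subseteq S$, it contributes the number of its sizes $s_c$ that are at least $\ell$, and this is at most $\lfloor|U|/\ell\rfloor$. Otherwise, the columns in $U$ have total weight at most $2$, and those containing a fixed node of $U\setminus S$ have weight $1$. The contribution is then at most $1$, and it is $0$ unless $|U\cap S|\ge\ell$. This proves (i).

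For (ii), take a satisfying assignment. Give state $0$ to the false occurrences, state $*$ to one true occurrence in each clause, and state $1$ to the rest. The corresponding integral $\pi$ lies in $\Lambda$. For this $\pi$, the vectors $\sigma$ and $\tau$ are deterministic and equal.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The following form of the PCP theorem is due to Feige \cite{Feige}. There is a rational $\delta>0$ such that it is \NP-hard to distinguish satisfiable formulas from formulas in which every assignment falsifies at least a fraction $\delta$ of the clauses. This holds even if every variable occurs exactly five times. Formulas of the second kind will be called \emph{far}. One may assume that $\delta\le1/8$.

Set $\kappa=(\delta/25200)^2$. Throughout this section, the integers $n,k,K,\alpha$ satisfy
\begin{equation}\label{eq:range}
2\le k\le K\le\kappa n,\qquad 2\le\alpha\le n/k.
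\end{equation}
An instance is \emph{$K$-expensive} if every partition of $V$ into at most $K$ connected sets, of arbitrary sizes, costs at least $\kappa\rho n^2/K$.

\begin{lemma}\label{lem:param}
Assume \eqref{eq:range}. Let $r=\lfloor k/2\rfloor$, or let $r=1$ and assume $k\alpha\le n/2$. Let $\psi$ be a formula with at most $m_0=30K/(\delta r)$ clauses. Then one can build, in time polynomial in $n$ and $\log\rho$, an $n$-node chain for a disjoint union of copies of $\psi$ that is $K$-expensive whenever $\psi$ is far.
\end{lemma}

\begin{proof}
In the first case, choose all $s_c$ in $\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$. They are at least $\alpha$, and at least $n/(2k)\ge n/(6r)$. In the second case, put $s_c=\alpha$ for $c\ge3$ and divide the remaining nodes as evenly as possible between $s_1$ and $s_2$. Then $s_1,s_2\ge\lfloor n/4+\alpha\rfloor$. In both cases, all $s_c$ are at least $\alpha$, and $s_c\ge n/(6r)$ for $c\le2r$.

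Let $\varphi$ consist of copies of $\psi$ on disjoint variables, with a total of $m\in[m_0,2m_0]$ clauses. Put $M=\lfloor n/(210rm)\rfloor$, so that $35mM\le n/(6r)$. Since
\[
\frac{n}{210rm}\ge\frac{\delta n}{12600K}\ge1,
\]
one has $M\ge1$ and $M\ge\delta n/(25200K)$. The chain is thus well defined.

Let $\psi$ be far, so that $r\cdot\unsat(\varphi)\ge r\delta m\ge30K$. Consider a partition of the chain into at most $K$ connected sets. The edges between units are bridges, so each part meets each block in a connected or empty set. A part meeting $t$ blocks contains $t-1$ of the $r-1$ bridges between blocks. Hence there are at most $K+r-1\le2K$ nonempty intersections of parts with blocks. Summing Lemma \ref{lem:sound} over the blocks gives a cost of at least
\[
\rho M^2(3K-2K)\ge\kappa\rho n^2/K.\qedhere
\]
\end{proof}

\subsection{Integrality Gap}

The first lower bound needs no complexity assumption.

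\begin{theorem}\label{th:gap}
For all parameters satisfying \eqref{eq:range} and every $\rho$, there is a feasible $K$-expensive instance with costs in $\{1,\rho\}$ and $\LP^+=n-k$. Consequently, for given $n,k,\alpha,\rho$ in this range, the worst-case values of $\OPT/\LP$ and $\OPT/\LP^+$ lie between $\kappa\rho n/k$ and $3\rho n/k$.
\end{theorem}

\begin{proof}
Let $\psi$ consist of all eight clauses on three variables. Every assignment falsifies one of them, so $\psi$ is far. Apply Lemma \ref{lem:param} with $r=\lfloor k/2\rfloor$, and then Lemma \ref{lem:frac}(i). The last assertion follows from the case $K=k$ and Theorem \ref{th:upper}.
\end{proof}

\subsection{Hardness of Approximation}

\begin{theorem}\label{th:hard}
Fix $\gamma>0$. Let $k,K,\alpha,\rho$ be positive integer functions of $n$, computable in time polynomial in $n$. Suppose that for all large $n$ they satisfy \eqref{eq:range} and one of the conditions
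\[
\text{(a)}\quad K\ge n^\gamma\ \text{ and }\ k\alpha\le n/2,\qquad\qquad\text{(b)}\quad K\ge kn^\gamma.
\]
Then it is \NP-hard to distinguish instances with $\OPT=n-k$ from $K$-expensive instances. This holds even if all costs are in $\{1,\rho\}$ and a feasible partition is supplied with the input.
\end{theorem}

\begin{proof}
Let $\psi$ be a sufficiently large formula with $m'$ clauses, and put $n=(m')^{\lceil1/\gamma\rceil}$. Take $r=1$ under (a) and $r=\lfloor k/2\rfloor$ under (b). Then $m'\le n^\gamma\le K/r\le m_0$, so Lemma \ref{lem:param} applies. If $\psi$ is far, the chain is $K$-expensive. If $\psi$ is satisfiable, then $\OPT=n-k$ by Lemma \ref{lem:frac}(ii). In either case Lemma \ref{lem:feas} supplies a feasible partition.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $0<\gamma<1$, and let $k$ and $\rho$ be computable in time polynomial in $n$.
\begin{enumerate}
\item[(i)] For $\alpha=2$ and $n^\gamma\le k\le\kappa n$, the problem is approximable within $3\rho n/k$ in polynomial time, and it is \NP-hard to approximate within $\kappa\rho n/k$.
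\item[(ii)] For fixed $k,\alpha\ge2$, it is \NP-hard to approximate within $\rho n^{1-\gamma}$.
\item[(iii)] It is \NP-hard to distinguish graphs that can be partitioned into two induced trees from graphs that cannot be partitioned into at most $\kappa n$ induced trees.
\end{enumerate}
\end{corollary}

\begin{proof}
Use condition (a) in all three cases. For (i), take $K=k$ and combine with Theorem \ref{th:upper}. For (ii), take $K=\lceil n^{\gamma/2}\rceil$. For (iii), take $k=\alpha=2$, $\rho=1$, and $K=\lfloor\kappa n\rfloor$. A partition into induced trees costs less than $n\le\kappa n^2/K$, so a $K$-expensive instance has no such partition with at most $K$ parts.
\end{proof}

\subsection{Further Valid Inequalities}

The pricing problem of $(\mathcal{MR}_3)$ is \NP-hard \cite{Cordero}. Hardness of approximation alone therefore says nothing about a bound that combines exact pricing with cutting planes. The polytope $\Lambda$ overcomes this difficulty, because it describes enough optimal fractional partitions without any pricing.

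A \emph{polynomially separable family} assigns to each instance $I$ a polyhedron $Q(I)$ in the variables $(y,z)$, subject to three requirements:
\begin{itemize}
\item $Q(I)$ contains the image of every labeled feasible partition;
\item $Q(I)$ is defined by rational inequalities, each of encoding length polynomial in that of $I$;
\item given $I$ and a rational point, one can decide in polynomial time whether the point lies in $Q(I)$, and find a violated defining inequality if it does not.
\end{itemize}
The number of inequalities may be exponential. An example is the projection onto $(y,z)$ of any linear relaxation that can be written down in polynomial time, such as a flow formulation. Let $\LP^+_Q$ be the least cost of a fractional partition that satisfies all size and subset inequalities and has its image in $Q(I)$.

\begin{theorem}\label{th:cuts}
Let the parameters be as in Theorem \ref{th:hard}, and let $Q$ be a polynomially separable family. Unless $\mathcal P=\mathcal{NP}$, there are feasible $K$-expensive instances with $\LP_Q^+=n-k$ for infinitely many $n$.
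\end{theorem}

\begin{proof}
For a formula $\psi$, let $I$ be the chain built in the proof of Theorem \ref{th:hard}, and put
\[
R=\{\pi\in\Lambda:\ L(\pi)\in Q(I)\}.
\]
This polytope is defined by inequalities of polynomial encoding length, and it has a polynomial-time separation oracle. The ellipsoid method therefore decides in polynomial time whether it is empty \cite[Chapter 6]{GLS}.

If $\psi$ is satisfiable, then $R\ne\emptyset$ by Lemma \ref{lem:frac}(ii). If $R$ were empty for all sufficiently large far formulas, the emptiness test would distinguish satisfiable from far formulas, and $\mathcal P=\mathcal{NP}$ would follow. Otherwise $R\neq\emptyset$ for arbitrarily large far formulas. Their chains are $K$-expensive, and they have $\LP_Q^+=n-k$ by Lemma \ref{lem:frac}(i).
\end{proof}

The theorem does not extend to arbitrary cuts in the column variables. For $k=2$, impose $x_f=0$ whenever $V\setminus f\notin\mathcal F$. In any feasible $x$, the columns containing both ends of an edge have the same weight as those containing neither. The objective then equals $\frac12\sum_fx_f\big(d(f)+d(V\setminus f)\big)\ge\OPT$. These equations close the gap, but they move the connectivity of both sides into the pricing problem.

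\section{A Fixed Number of Components}\label{sec:fixed}

For fixed $k$ and $\alpha$ and unit costs, Theorem \ref{th:gap} gives a gap of order $n$, whereas Corollary \ref{cor:hard}(ii) gives hardness only within $n^{1-\gamma}$. It is shown here that a polynomial-time algorithm does beat the gap. Two known results are used.
\begin{itemize}
\item Given disjoint node sets $T_1,\dots,T_k$ of bounded total size, one can find disjoint connected sets $W_c\supseteq T_c$, or decide that none exist, in polynomial time (Robertson and Seymour \cite{RS}).
\item For fixed $q$ and $\eta>0$, a $q$-coloring of an $N$-node graph whose number of monochromatic edges is within $\eta N^2$ of the minimum can be found in polynomial time \cite{AKK,FK}.
\end{itemize}
The first step of the proof is a standard decomposition into highly connected subgraphs; compare \cite{Bohman}.

\begin{theorem}\label{th:fixed}
Fix $k$, $\alpha$, and $\varepsilon>0$. For feasible instances with unit costs, a feasible partition of cost at most $\OPT+\varepsilon n^2\le(1+2\varepsilon n)\OPT$ can be found in polynomial time.
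\end{theorem}

\begin{proof}
Let $\eta=\min\{\varepsilon/5,1/2\}$. Implied constants depend on $k,\alpha,\eta$. Small instances are solved by enumeration, so assume that $n$ is large.

\emph{Decomposition.} Repeatedly delete a node of current degree less than $\eta n$. When there is none, delete a set of fewer than $\eta^2n$ nodes that disconnects a current component. Stop when neither operation applies.

A deletion of the second kind creates at least two components, each with at least $\eta n/2$ nodes. Keep a family of disjoint sets, initially empty. At each such deletion, remove the member containing the component being split, if there is one, and insert the new components. Every current component is contained in one member or disjoint from all members, so the family stays disjoint. It grows each time, so there are at most $2/\eta$ such deletions.

In total, at most $\eta n^2+(2/\eta)\eta^2n^2=3\eta n^2$ edges are lost. Let $Z_1,\dots,Z_J$ be the final components. Each has minimum degree at least $\eta n$, so $J\le1/\eta$. Each stays connected when fewer than $\eta^2n$ nodes are deleted.

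\emph{Dominating sets.} Let $Y$ be any set of at most $\eta^2n/2$ nodes. Every node of $Z_j$ has at least $\eta n/2$ neighbors in $Z_j\setminus Y$. A greedy choice therefore gives $O(\log n)$ nodes of $Z_j\setminus Y$ that include a neighbor of every node of $Z_j$. The graph $G[Z_j\setminus Y]$ is connected and has minimum degree at least $\eta n/2$, so its diameter is $O(1)$. The chosen nodes can thus be extended to a connected subset of $Z_j\setminus Y$ of size $O(\log n)$. Call such a set a \emph{backbone} of $Z_j$.

\emph{Connecting the parts.} Enumerate all disjoint sets $T_1,\dots,T_k$ with $\alpha\le|T_c|\le\alpha+J$. For each choice, find disjoint connected sets $W_c\supseteq T_c$ if they exist. Let $C_j$ be the set of labels $c$ such that $W_c$ meets $Z_j$.

In $G[W_c]$, identify each nonempty set $W_c\cap Z_j$ to a single node. Take a minimal tree containing these nodes and the nodes of $T_c$ outside the sets $Z_j$. This tree has $O(1)$ leaves, and hence bounded degree. Let $W_c'$ consist of $T_c$ and the ends in $G$ of the edges of the tree. Then $|W_c'\cap Z_j|=O(1)$ for each $j$.

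For each $j$ and each $c\in C_j$, choose a backbone $D_{jc}$ of $Z_j$ that avoids all the sets $W'_1,\dots,W'_k$ and all earlier backbones. This is possible because only $O(\log n)$ nodes of $Z_j$ must be avoided. Give label $c$ to $W_c'\cup\bigcup_{j:\,c\in C_j}D_{jc}$. This set is connected, since every node of $W_c'\cap Z_j$ has a neighbor in $D_{jc}$.

\emph{Labeling the rest.} For each $j$ with $C_j\ne\emptyset$, color $G[Z_j]$ with the colors $C_j$, within $\eta|Z_j|^2$ of the minimum number of monochromatic edges. Give each unlabeled node of $Z_j$ its color as label. The backbones keep each label class connected. Then, while unlabeled nodes remain, give one that has a labeled neighbor the label of that neighbor. The result is a feasible partition. Return the cheapest one over all choices of $T_1,\dots,T_k$.

Let $V_1,\dots,V_k$ be optimal. For one choice, $T_c\subseteq V_c$ for all $c$, and $T_c$ meets every $Z_j$ that $V_c$ meets. The sets $W_c$ then exist, and $C_j$ contains all the labels that the optimum uses on $Z_j$. The computed colorings thus have at most $\OPT+\eta n^2$ monochromatic edges in total. They disagree with the final labels on $O(\log n)$ nodes, and at most $3\eta n^2$ edges lie in no $G[Z_j]$. The cost is at most $\OPT+4\eta n^2+O(n\log n)\le\OPT+\varepsilon n^2$. The ratio follows from $\OPT\ge n-k\ge n/2$.
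\end{proof}

\section{Conclusions}\label{sec:concl}

For $k\le\kappa n$ and every admissible $\alpha$, the forest bound and the strengthened column generation bound have the same worst-case ratio $\Theta(\rho n/k)$. When also $k\ge n^\gamma$ and $k\alpha\le n/2$, neither a polynomial-time algorithm nor a polynomially separable family of node and edge inequalities improves this order, unless $\mathcal P=\mathcal{NP}$.

The constant $\kappa$ is very small and was not optimized. These are asymptotic worst-case statements, and they do not conflict with the good behavior observed in \cite{Cordero} on simulated instances. The ten-node example shows, however, that the gap is already unbounded in $\rho$ on small graphs.

Two questions are left open. The first is the exact approximability for fixed $k$ and $\alpha$ and unit costs, where the ratio $1+\varepsilon n$ is achievable and $n^{1-\gamma}$ is \NP-hard. The second is whether the hardness factor $\Omega(\rho n/k)$ persists when $k\alpha$ is close to $n$ and a feasible partition is supplied. In that range, Theorem \ref{th:hard}(b) loses a factor $n^\gamma$.

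\end{document}
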